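# How Much Evidence Must Be Read When Lifting Gaussian Bayesian Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference in Gaussian Bayesian networks computes posterior covariances in time independent of the domain sizes, but it computes posterior means from every evidence value. This paper determines how many values must be read if the means may be approximate. We assume that whole parameterized random variables are observed and that the values are drawn from the model, and we measure mean squared error. We give (i) an unconditional lower bound for all adaptive randomized algorithms, expressed by a quadratic program of domain-independent size, and (ii) a non-adaptive algorithm that matches it. The match is up to a factor 2 in the error and a factor in the number of reads that depends only on the number and arity of the parameterized random variables. For a fixed model with rational parameters and domains of size $n$, the number of reads needed to bring the error below a small fixed fraction of the posterior variance grows as $n^k$. The exponent $k$ is computable and is an integer, however the logical variables overlap.

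## 1 Introduction and Related Work

Relational models in healthcare or finance describe many objects with few parameters. Lifted inference [Poole, 2003] exploits this by grouping random variables (randvars) into parameterized randvars (PRVs), indexed by logical variables (logvars). Hartwig and Möller [2020] lift Gaussian Bayesian networks (GBNs) [Shachter and Kenley, 1989]. Hartwig et al. [2021] extend the approach to overlapping logvars, and Hartwig et al. [2024] add a way to group evidence that has the same effect.

One step of the algorithm of Hartwig et al. [2021] is not lifted. With $N_E$ evidence randvars and $N_Q$ query randvars, the posterior mean costs $O(N_QN_E)$. The authors argue that $N_E$ is unavoidable because each observation has to be visited, and they name this term as a target for future work. Their argument applies to exact answers. It leaves open how many visits are needed for an error that is small compared with the posterior uncertainty.

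**Example 1** (Crossed effects). *There are $n$ medicines, $n$ patients, and $n$ days, with hidden effects $U_1(L_1)$, $U_2(L_2)$, and $U_3(L_3)$. Each observed response $X(L_1,L_2,L_3)$ is the sum of its three effects and noise, all of variance 1. We query all medicine effects. Every posterior mean depends on all $n^3$ responses, and $N_QN_E=n^4$. For a mean squared error of one percent of the posterior variance, $\Theta(n^2)$ responses are necessary and sufficient.*

Choosing which values to read is a sparse regression problem. Without structure, that problem is hard even with constant-factor slack in both sparsity and error, unless NP has randomized quasi-polynomial algorithms [Foster et al., 2015]. For crossed random effects, there are iterative solvers whose cost is typically linear in the data [Pandolfi et al., 2024] and analyses of random subsampling [Chiang et al., 2021]. A parameterized GBN can also contain sums over logvars and nuisance terms that cancel only if matching values of several PRVs are read. We know of no earlier matching bounds for this class.

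For fully observed PRVs, evidence drawn from the model, and mean squared error, we prove (i) a lower bound for every parameterized GBN, (ii) an algorithm that attains it up to factors independent of the parameters and domain sizes, and (iii) that the resulting exponent is a computable integer when the domains have equal size and the parameters are rational. Integrality depends on allowing negative weights. We exhibit a model, with parameters depending on $n$, that needs $\Theta(n)$ reads but needs $\Theta(n^{5/3})$ if its responses must be weighted nonnegatively.

The proofs use several known tools:

- the strata of balanced designs [Nelder, 1965; Searle and Henderson, 1979];
- the anchored decomposition and its comparison with the ANOVA decomposition [Kuo et al., 2010; Hefter and Ritter, 2015];
- the fact that adaptivity does not help in linear Gaussian problems [Traub et al., 1988];
- Maurey's sampling argument [Pisier, 1981];
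- the correction of signed designs by cubes with zero marginals [Graver and Jurkat, 1973; Keevash, 2014].

The new step is to sort the support of an arbitrary estimate into boundedly many *profiles* and to show that every profile can be realized by a signed sample.

Section 2 fixes the setting, and Section 3 states the main result. Sections 4 and 5 prove its two halves. Section 6 derives the exponent, and Section 7 evaluates it on examples.

## 2 Preliminaries and Notations

This section recalls the lifted joint and defines what it means to read evidence. A logvar $L$ has a domain $D(L)$ of size $n_L\ge 3$. For a set $A$ of logvars, let $D(A)=\prod_{L\in A}D(L)$ and $n_A=|D(A)|$, so $n_\emptyset=1$. We write $z_A$ for the restriction of a tuple $z$ to $A$, and $\mathbf I$ and $\mathbf J$ for identity and all-ones matrices.

### 2.1 Parameterized Gaussian Bayesian Networks

**Definition 1.** *A parameterized GBN is a directed acyclic graph on $M$ PRVs $X_i$ with logvar sets $\mathbf L_i$ of size at most $S$, edge weights $\beta_{i,j}$, and variances $\lambda_j>0$. For $z\in D(\mathbf L_j)$,*

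$$X_j(z)=\sum_{X_i\in \mathbf{Pa}(X_j)}\beta_{i,j}\sum_{y}X_i(y)+\xi_j(z). \tag{1}$$

*Here $y$ ranges over the tuples in $D(\mathbf L_i)$ that agree with $z$ on $\mathbf L_i\cap\mathbf L_j$, and the $\xi_j(z)\sim\mathcal N(0,\lambda_j)$ are independent.*

Prior means are known and can be subtracted, so we set them to zero. The ground covariance matrix is positive definite. Hartwig et al. [2021] show that it has the form

$$\operatorname{Cov}(X_i(y),X_j(z))=\sum_{B\subseteq \mathbf L_i\cap\mathbf L_j}\rho^{(i,j)}_B\,\mathbb 1[y_B=z_B]. \tag{2}$$

The coefficients $\rho$ form the *lifted joint*. They are integer polynomials in the weights, variances, and domain sizes, and the number of operations needed to compute them depends only on $M$ and $S$. By Eq. (2), permuting the instances of any logvar preserves the joint distribution.

### 2.2 Queries

**Definition 2.** *The evidence $\mathbf E$ consists of all groundings of some PRVs. The query consists of an unobserved PRV $X_0$, a set $F\subseteq\mathbf L_0$ of free logvars, and fixed instances for $\mathbf L_0\setminus F$. We write $\mathbf Q$ for the set of the $N_Q=n_F$ resulting tuples.*

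A single query randvar has $F=\emptyset$. Otherwise, the query is parameterized in the sense of Braun and Möller [2018]. The liftable queries of Hartwig et al. [2021] may also restrict query and evidence to common subdomains. Theorem 1 covers this case too, with the subdomains as domains, because it uses only Eq. (2) and positive definiteness.

Let $\mu^*(y)=\mathbb E[X_0(y)\mid\mathbf E]$ and $V=\operatorname{Var}(X_0(y)\mid\mathbf E)$. The variance $V$ depends neither on $y$ nor on the observed values, and existing lifted algorithms compute it exactly. Only the means are at issue.

### 2.3 Reading Evidence

**Definition 3.** *An algorithm with budget $s$ knows the model and the query. It reads at most $s$ evidence values, possibly adaptively and at random, and outputs $\hat\mu(y)$ for all $y\in\mathbf Q$. Its error is*

$$\frac1{N_Q}\sum_{y\in\mathbf Q}\mathbb E\big(\hat\mu(y)-\mu^*(y)\big)^2,$$

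*where the expectation is over its random choices and over evidence drawn from the model. The infimum of this error is $\operatorname{Opt}(s)$.*

An error of $\varepsilon V$ means that the Kullback–Leibler divergence between $\mathcal N(\mu^*(y),V)$ and $\mathcal N(\hat\mu(y),V)$ is $\varepsilon/2$ on average. In runtimes, reads, arithmetic operations, roundings, and draws of random instances have unit cost.

## 3 A Lifted Program for Reading Evidence

This section defines a convex quadratic program with value $\Psi(s)$. Its size is bounded in terms of $M$ and $S$, and its coefficients come from the lifted joint. The main result is that this program describes what can be achieved with $s$ reads.

**Theorem 1.** *Let $K_0=18\cdot12^S$. There is a constant $K$, depending only on $M$ and $S$, such that the following holds for every model and query as in Section 2 and every $s>0$.*

1. *$\operatorname{Opt}(s)\ge\frac12\Psi(K_0s)$. If $F=\emptyset$, the factor $\frac12$ can be dropped.*
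2. *A non-adaptive randomized algorithm has error at most $\Psi(s)$, reads at most $Ks$ values, and uses at most $K(s+N_Q)$ operations.*

*In particular, this algorithm reaches error $2\operatorname{Opt}(s)$ with $KK_0s$ reads.*

### 3.1 Shattering on the Query

Fix a reference tuple $y^0\in\mathbf Q$. Let $D'(L)=D(L)\setminus\{y^0_L\}$ for $L\in\mathbf L_0$, and let $D'(L)=D(L)$ otherwise. Put $d_A=|D'(A)|$, so that $d_L\ge2$.

We split each evidence PRV $X_i$ into *pieces* $a=(i,B)$ with $B\subseteq\mathbf L_i\cap\mathbf L_0$. Piece $a$ contains the groundings that agree with $y^0$ exactly on $B$. It is a PRV $Y_a$ with logvars $\mathbf L'_a=\mathbf L_i\setminus B$ over the domains $D'$. Its *multiplicity* is $\kappa_a=n_{B\cap F}$. This accounts for the fact that a read in this piece moves with the query tuple.

On two given pieces, each indicator in Eq. (2) either vanishes or becomes an indicator on their remaining logvars. The pieces therefore satisfy Eq. (2) again, with coefficients $\rho'$ that are sums of the $\rho$.

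A *table* on $A$ is a real function on $D'(A)$. We use the following notation:

- $\delta_z$ is the point mass at $z$, and $u_A$ is the constant table $1/d_A$.
- $f{\downarrow}A$ is the marginal of $f$, obtained by summing out the logvars outside $A$.
- $\mathbf P_A=\bigotimes_{L\in A}(\mathbf I-\mathbf J/d_L)$. This orthogonal projection annihilates every table that is constant in some logvar of $A$.

### 3.2 The Error of a Linear Estimate

A *weighting* $w$ consists of one table $w_a$ on $\mathbf L'_a$ per piece. It defines the estimate $\langle w,Y\rangle=\sum_{a,z}w_a(z)Y_a(z)$. Put

$$\operatorname{cost}(w)=\sum_a\kappa_a|\operatorname{supp}w_a|,\qquad \operatorname{err}(w)=\mathbb E\big(\langle w,Y\rangle-\mu^*(y^0)\big)^2.$$

There is a unique weighting $w^*$ with $\langle w^*,Y\rangle=\mu^*(y^0)$. By uniqueness, it is invariant under permutations of each $D'(L)$, so $w^*_a=\theta_au_{\mathbf L'_a}$. We obtain the vector $\theta$ and the variance $V$ by regressing $X_0(y^0)$ on the piece averages.

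From now on, $A$ ranges over sets contained in some $\mathbf L'_a$. On the pieces with $A\subseteq \mathbf L'_a$, define the quadratic form

$$q_A(v)=\sum_{a,a'}v_av_{a'}\sum_{A\subseteq B\subseteq\mathbf L'_a\cap\mathbf L'_{a'}}\frac{\rho'^{(a,a')}_B}{d_{B\setminus A}}.$$

Let $w{\downarrow}A$ be the vector-valued table with components $w_a{\downarrow}A$ for these pieces. For any such table $g$, put $\|g\|_A^2=\sum_{z\in D'(A)}q_A(g(z))$.

**Lemma 1.** *Each $q_A$ is positive semidefinite, and*

$$\operatorname{err}(w)=q_\emptyset(w{\downarrow}\emptyset-\theta)+\sum_{A\ne\emptyset}\|\mathbf P_A(w{\downarrow}A)\|_A^2. \tag{3}$$

*Proof.* Equation (2) gives

$$\operatorname{Var}\langle w,Y\rangle=\sum_{a,a',B}\rho'^{(a,a')}_B\langle w_a{\downarrow}B,w_{a'}{\downarrow}B\rangle.$$

Expand the identity on $D'(B)$ as $\bigotimes_{L\in B}(\mathbf P_L+\mathbf J/d_L)$. For tables $f,f'$ on $B$, this yields

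$$\langle f,f'\rangle=\sum_{A\subseteq B}\langle\mathbf P_A(f{\downarrow}A),\mathbf P_A(f'{\downarrow}A)\rangle/d_{B\setminus A}.$$

Hence $\operatorname{Var}\langle w,Y\rangle=\sum_A\|\mathbf P_A(w{\downarrow}A)\|^2_A$. Applying this to $w-w^*$ gives Eq. (3).

Now fix $A$ and $v$, and take $h\neq0$ with $\mathbf P_Ah=h$. Set $w_a=v_a\,h\otimes u_{\mathbf L'_a\setminus A}$ if $A\subseteq\mathbf L'_a$, and $w_a=0$ otherwise. Only the term of $A$ survives in the variance, so $\|h\|_2^2\,q_A(v)\ge0$. ∎

### 3.3 Profiles and the Program

A *slot* is a pair $(a,C)$ with $C\subseteq\mathbf L'_a$. It stands for reading piece $a$ completely along $C$ while sampling the other logvars. Its *price* is $p_{a,C}=\kappa_ad_C$. There are at most $M3^S$ slots. A price is *affordable* if it is at most $s$.

**Definition 4.** *A profile on $B$ assigns an affordable price $\tau(A)$ to every nonempty $A\subseteq B$, such that $A\subseteq A'$ implies $\tau(A)\ge\tau(A')$. Its restriction to the subsets of $A$ is $\tau|A$. The empty set has exactly one profile, written $\emptyset$.*

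Informally, a sample with profile $\tau$ has a marginal on $A$ with about $s/\tau(A)$ points.

The program has a real variable $c_{a,C,\tau}$ for every slot $(a,C)$ of affordable price and every profile $\tau$ on $\mathbf L'_a\setminus C$ whose values are all at least $p_{a,C}$. For a profile $\sigma$ on $A$, define a vector on the pieces with $A\subseteq\mathbf L'_a$ by

$$v_\sigma(c)_a=\sum_{C\subseteq\mathbf L'_a\setminus A}\ \sum_{\tau:\ \tau|A=\sigma}c_{a,C,\tau}.$$

The program is

$$\Psi(s)=\min_c\ \Big[\,q_\emptyset(v_\emptyset(c)-\theta)+\sum_{A\ne\emptyset}\ \sum_{\sigma\text{ on }A}\frac{\sigma(A)}{s}\,q_A(v_\sigma(c))\Big]. \tag{4}$$

The objective is a nonnegative quadratic function, so a minimizer exists and can be found from the normal equations. Two properties follow directly from Eq. (4):

- **(P1)** $\Psi$ is non-increasing, because variables added by a larger $s$ can be set to zero.
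- **(P2)** $s\Psi(s)$ is non-decreasing on every interval on which the set of affordable prices is constant.

## 4 The Lower Bound

A set of reads need not have any symmetry. This section shows that it nevertheless yields a solution of the lifted program.

### 4.1 From Sparse Weightings to Profiles

**Lemma 2.** *If $\operatorname{cost}(w)\le s$, then $\Psi(9\cdot6^Ss)\le\operatorname{err}(w)$.*

*Proof.* Let $\nu$ be the sum over $A\ne\emptyset$ in Eq. (3). The projections $\mathbf P_A$ destroy sparsity, so we first replace them by differences at a random anchor.

*Step 1: anchoring.* Draw $x_L\in D'(L)$ uniformly and independently for all $L$. Let $\Phi_L$ be the operator that fixes the argument $L$ of a table to $x_L$, and let $\Delta_L=\mathbf I-\Phi_L$. Write $\Phi_A$ and $\Delta_A$ for the products over $L\in A$. For each slot, define a table $f_{a,C}$ on $\mathbf L'_a\setminus C$ by

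$$u_C\otimes f_{a,C}=\Phi_C\,\Delta_{\mathbf L'_a\setminus C}\,w_a.$$

Summing the right side over $C\subseteq\mathbf L'_a\setminus A$ gives $\Delta_Aw_a$. Therefore $g_A:=\Delta_A(w{\downarrow}A)$ has the components

$$g_{A,a}=\sum_{C\subseteq\mathbf L'_a\setminus A}f_{a,C}{\downarrow}A. \tag{5}$$

Expanding the differences gives

$$f_{a,C}(z)=d_C\sum_{C'\subseteq\mathbf L'_a\setminus C}(-1)^{|C'|}\,w_a\big(x_{C\cup C'},z_{\mathbf L'_a\setminus(C\cup C')}\big).$$

The support of the term of $C'$ has expected size $d_{C'}|\operatorname{supp}w_a|/d_{C\cup C'}=|\operatorname{supp}w_a|/d_C$. Each piece has at most $3^S$ pairs $(C,C')$. Hence

$$\mathbb E\sum_{a,C}p_{a,C}|\operatorname{supp}f_{a,C}|\le3^Ss.$$

As a matrix, $\Delta_L=\mathbf I-\mathbf 1\delta_{x_L}^{T}$. Thus $\mathbb E[\Delta_L^T\Delta_L]=\mathbf I-2\mathbf J/d_L+\mathbf I=2\mathbf P_L$. By independence,

$$\mathbb E\|g_A\|_A^2=2^{|A|}\|\mathbf P_A(w{\downarrow}A)\|_A^2.$$

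Put $s_1=3^{S+1}s$. By Markov's inequality, each of the following two bounds fails with probability at most $1/3$. We fix an anchor that satisfies both:

$$\sum_{a,C}p_{a,C}|\operatorname{supp}f_{a,C}|\le s_1,\qquad\sum_{A\ne\emptyset}\|g_A\|_A^2\le3\cdot2^S\nu. \tag{6}$$

*Step 2: sorting points.* Let $A\ne\emptyset$. A slot $(a,C)$ *uses* $z\in D'(A)$ if $A\subseteq\mathbf L'_a\setminus C$ and $z$ is the restriction of a point of $\operatorname{supp}f_{a,C}$. The *level* $\ell(z)$ of a used point is the largest price of a slot that uses it. By Eq. (6), all slots with $f_{a,C}\neq0$ have price at most $s_1$, and

$$|\{z\in D'(A):\ell(z)=p\}|\le s_1/p. \tag{7}$$

Consider the program at $s_2=3\cdot2^Ss_1=9\cdot6^Ss$. A slot that uses $z$ also uses all nonempty restrictions of $z$. Hence $\sigma_z(A')=\ell(z_{A'})$ defines a profile on $A$, and $\sigma_z|A'=\sigma_{z_{A'}}$. The empty tuple gets the profile $\emptyset$.

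If $z\in\operatorname{supp}f_{a,C}$, all values of $\sigma_z$ are at least $p_{a,C}$. We may therefore set

$$c_{a,C,\tau}=\sum_{z\in\operatorname{supp}f_{a,C}:\ \sigma_z=\tau}f_{a,C}(z).$$

*Step 3: the objective.* By Eq. (5), $v_\emptyset(c)=g_\emptyset=w{\downarrow}\emptyset$. So the first terms of Eqs. (3) and (4) agree.

For a profile $\sigma$ on $A\ne\emptyset$, Eq. (5) gives $v_\sigma(c)=\sum_{z:\sigma_z=\sigma}g_A(z)$, where $z$ ranges over used points. By Eq. (7), this sum has at most $s_1/\sigma(A)$ terms. The Cauchy–Schwarz inequality yields

$$\sigma(A)\,q_A(v_\sigma(c))\le s_1\sum_{z:\ \sigma_z=\sigma}q_A(g_A(z)).$$

Sum over $\sigma$ and $A$, divide by $s_2$, and apply Eq. (6). The second term of Eq. (4) is then at most $\nu$. ∎

### 4.2 Adaptive Algorithms

The next lemma is standard [Traub et al., 1988]. We include the proof for completeness.

**Lemma 3.** *For every algorithm with budget $s$, there is a fixed set $\mathbf E'\subseteq\mathbf E$ with $|\mathbf E'|\le s$ such that the error of the algorithm is at least*

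$$\frac1{N_Q}\sum_{y}\operatorname{Var}(\mu^*(y)\mid\mathbf E')=\frac1{N_Q}\sum_y\operatorname{Var}(X_0(y)\mid\mathbf E')-V. \tag{8}$$

*Proof.* Fix the random choices of the algorithm. The event that it reads exactly a given sequence $\mathbf E'$ is determined by the values of $\mathbf E'$. On this event, the output is a function of those values.

The residual $\mu^*(y)-\mathbb E[\mu^*(y)\mid\mathbf E']$ is centered and independent of $\mathbf E'$. So the error conditioned on the event is at least the left side of Eq. (8). Averaging over sequences and random choices proves the bound. The equality holds because $X_0(y)-\mu^*(y)$ is independent of $\mathbf E$. ∎

*Proof of Theorem 1, part 1.* Take $\mathbf E'$ from Lemma 3. For $y\in\mathbf Q$, let $\pi_y$ swap $y_L$ and $y_L^0$ in each domain $D(L)$ with $L\in F$.

The estimate $\mathbb E[\mu^*(y)\mid\mathbf E']$ is linear. Applying $\pi_y$ turns it into a weighting $w^y$ for $y^0$ with $\operatorname{err}(w^y)=\operatorname{Var}(\mu^*(y)\mid\mathbf E')$ and

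$$\operatorname{cost}(w^y)\le\sum_{X_i(z)\in\mathbf E'}\ \prod_{L\in F\cap\mathbf L_i:\ z_L=y_L}n_L.$$

For uniform $y$, each logvar in $F\cap\mathbf L_i$ contributes an independent factor of mean $2-1/n_L$. The mean cost is thus at most $2^Ss$, and at least half of the tuples $y$ have cost at most $2^{S+1}s$. For these tuples, Lemma 2 gives $\operatorname{err}(w^y)\ge\Psi(K_0s)$. If $F=\emptyset$, the only tuple has cost at most $s$, so no factor $\frac12$ is lost. ∎

## 5 Lifted Query Answering

We now turn a solution of the program into an algorithm. Terms of Eq. (4) cancel whenever two profiles have the same restriction, so the corresponding samples must have exactly the same marginals. Signed tables let us meet all these constraints at once.

### 5.1 Realizing Profiles

We store a table as a list of weighted points, with repetitions allowed. The *length* of a list is its number of entries, and its *mass* is the sum of their absolute weights. Fix $t\ge1$. For a profile $\tau$ on $B\ne\emptyset$, put $m_\tau=\lceil ts/\tau(B)\rceil$, and put $m_\emptyset=1$.

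**Lemma 4.** *There are a constant $K_1\geq 1$, depending only on $S$, and random tables $W_\tau$, one for each profile $\tau$ on each set $B$, such that:*

1. *$W_\emptyset=1$, and $W_\tau{\downarrow}A=W_{\tau|A}$ for all $A\subseteq B$;*
2. *$W_\tau$ has mass at most $K_1$ and length at most $K_1m_\tau$;*
3. *$\mathbb E\|\mathbf P_BW_\tau\|_2^2\le K_1/m_\tau$ if $B\neq\emptyset$.*

*Given the tables on smaller sets, $W_\tau$ is built with $O(m_\tau)$ operations.*

*Proof.* We use induction on $|B|$. Fix any $o\in D'(B)$ and put

$$U=\sum_{A\subsetneq B}(-1)^{|B\setminus A|+1}\,W_{\tau|A}\otimes\delta_{o_{B\setminus A}}.$$

Sum out a logvar $L\in B$. For $A\subsetneq B\setminus\{L\}$, the terms of $A$ and $A\cup\{L\}$ cancel by induction. Only $W_{\tau|B\setminus\{L\}}$ remains. So $U$ has the required marginals on all proper subsets of $B$. Since $m_{\tau|A}\le m_\tau$, it has mass $O(1)$ and length $O(m_\tau)$.

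Next we spread $U$ out. For every entry of $U$, with point $z$ and weight $\alpha$, draw $r=\lceil m_\tau|\alpha|\rceil$ independent uniform points $x\in D'(B)$. For each of them, append

$$-\frac\alpha r\bigotimes_{L\in B}(\delta_{z_L}-\delta_{x_L}). \tag{9}$$

Let $W_\tau$ be the result. Summing out any logvar annihilates the cube in Eq. (9), which proves item 1.

The mass of $W_\tau$ is at most $(1+2^S)\operatorname{mass}(U)$. Its length is at most $(1+2^S)\operatorname{length}(U)+2^Sm_\tau\operatorname{mass}(U)$. This proves item 2 and the runtime.

The cube has mean $\mathbf P_B\delta_z$, so $\mathbb E[W_\tau\mid U]=U-\mathbf P_BU$. Hence $\mathbf P_BW_\tau$ has conditional mean zero. Given $U$, the cubes are independent and have squared norm at most $2^S$. Therefore

$$\mathbb E\big[\|\mathbf P_BW_\tau\|_2^2\mid U\big]\le2^S\sum_{\text{entries}}\frac{\alpha^2}{r}\le\frac{2^S\operatorname{mass}(U)}{m_\tau}.$$

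This proves item 3. The induction has at most $S$ stages, so all constants depend only on $S$. ∎

### 5.2 Constructing the Weighting

Let $T=(M3^S)^{2^S}$, which bounds the number of profiles on any set, and choose $t=TK_1$. For a minimizer $c$ of Eq. (4), put

$$w_a=\sum_{C,\tau}c_{a,C,\tau}\;u_C\otimes W_\tau. \tag{10}$$

Count each list entry of $w_a$ with multiplicity $\kappa_a$. One term of Eq. (10) then counts at most $p_{a,C}K_1m_\tau\le K_1(t+1)s$, because $p_{a,C}$ is at most $s$ and at most every value of $\tau$. The number of terms is bounded, so the total count is $O(s)$.

Item 1 of Lemma 4 gives $w{\downarrow}\emptyset=v_\emptyset(c)$. For $A\ne\emptyset$, the projection $\mathbf P_A$ annihilates the marginal of every term with $C\cap A\ne\emptyset$. The other terms give

$$\mathbf P_A(w{\downarrow}A)=\sum_{\sigma\text{ on }A}v_\sigma(c)\,\mathbf P_AW_\sigma.$$

By the Cauchy–Schwarz inequality and item 3,

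$$\mathbb E\|\mathbf P_A(w{\downarrow}A)\|_A^2\le T\sum_\sigma q_A(v_\sigma(c))\frac{K_1\sigma(A)}{ts}=\sum_\sigma\frac{\sigma(A)}s\,q_A(v_\sigma(c)).$$

Lemma 1 now yields $\mathbb E\operatorname{err}(w)\le\Psi(s)$.

### 5.3 Answering All Query Randvars

*Proof of Theorem 1, part 2.* View each entry of $w$ as a ground randvar $X_i(z)$ with a weight $\alpha$. The algorithm outputs $\hat\mu(y)=\sum\alpha X_i(\pi_yz)$, summed over the entries. By symmetry, its error is $\mathbb E\operatorname{err}(w)\le\Psi(s)$. It remains to share the work between the tuples $y$.

Consider an entry in piece $a=(i,B)$. Put $G=B\cap F$ and $H=(F\cap\mathbf L_i)\setminus B$. For $I\subseteq H$, let $e_I(y_G)$ be the value of $X_i$ at the tuple obtained from $z$ by writing $y_G$ on $G$ and $y^0_I$ on $I$. Then $X_i(\pi_yz)=e_I(y_G)$ for $I=\{L\in H:y_L=z_L\}$. By inclusion–exclusion,

$$X_i(\pi_yz)=\sum_{I\subseteq H}\mathbb 1[y_I=z_I]\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}e_{I'}(y_G).$$

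Keep one array $O_{F'}$ on $D(F')$ for each $F'\subseteq F$, initially zero. For all $I$ and $y_G$, add $\alpha$ times the inner sum to $O_{G\cup I}(y_G,z_I)$. This takes at most $2^S\kappa_a$ reads and $O(\kappa_a)$ operations per entry, hence $O(s)$ in total.

Finally, $\hat\mu(y)=\sum_{F'\subseteq F}O_{F'}(y_{F'})$. Initializing the arrays and forming these sums takes $O(N_Q)$ operations. Building and solving the program takes a bounded number of operations. All constants depend only on $M$ and $S$. ∎

## 6 Complexity

We now fix the model and the query and let the domains grow. The parameters may depend on the domain size, which covers both sums and averages over a logvar.

**Theorem 2.** *Let all domains have size $n$. Let all weights and variances be rational functions of $n$ with rational coefficients, the variances being positive for large $n$. Let $r(n,\varepsilon)$ be the least number of reads with which error $\varepsilon V$ can be reached.*

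*There are $k\in\{0,\dots,S\}$ and $b\in\{0,1\}$, computable from the model and the query, and constants $\varepsilon_0,n_0>0$ such that*

$$1+r(n,\varepsilon)=\Theta\big(n^k\varepsilon^{-b}\big)\qquad\text{for }0<\varepsilon\le\varepsilon_0\text{ and }n\ge n_0/\varepsilon.$$

*The bound is attained with $O(n^k\varepsilon^{-b}+N_Q)$ operations. The implied constants do not depend on $n$ or $\varepsilon$.*

*Proof.* Every price has the form $n^i(n-1)^{i'}$ with $i+i'\le S$. For large $n$, these polynomials have a fixed order. For $0\le j\le S$ and $n^j\le s\le n^{j+1}/2$, the affordable prices are then exactly those of degree at most $j$. So (P2) applies on this interval.

At either endpoint, the program has a fixed set of variables and coefficients in $\mathbb Q(n)$. Its normal equations are solvable for all large $n$, and hence over $\mathbb Q(n)$, because ranks take their generic values for large $n$. Thus $\Psi(n^j)/V$ and

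$$\psi_j(n)=\Psi(n^{j+1}/2)/V$$

agree for large $n$ with computable rational functions. A nonnegative rational function is either $O(1/n)$ or eventually bounded below by a positive constant.

We have $\psi_S=0$, by setting $c_{a,\mathbf L'_a,\emptyset}=\theta_a$ and all other variables to zero. Let $k$ be the least $j$ with $\psi_j=O(1/n)$. Let $b=0$ if $\Psi(n^k)/V=O(1/n)$, and let $b=1$ otherwise.

*Upper bound.* If $b=0$, then $\Psi(n^k)\le\varepsilon V$ for $n\ge n_0/\varepsilon$, once $n_0$ is large enough.

If $b=1$, choose $\gamma\ge1$ with $\psi_k\le2\gamma/n$ for large $n$, and put $s=\gamma n^k/\varepsilon$. For $\varepsilon\le1$ and $n\ge2\gamma/\varepsilon$, this $s$ lies in $[n^k,n^{k+1}/2]$. By (P2),

$$\Psi(s)\le\frac{n^{k+1}}{2s}\,\psi_kV\le\varepsilon V.$$

In both cases, part 2 of Theorem 1 gives the claimed reads and runtime.

*Lower bound.* Put $s=K_0(1+r(n,\varepsilon))$. Part 1 of Theorem 1 gives $\Psi(s)\le2\varepsilon V$. There is nothing to prove if $k=b=0$.

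If $b=0$ and $k\ge1$, then $\Psi(n^k/2)\ge\eta V$ for some $\eta>0$ and all large $n$, by the minimality of $k$. For $\varepsilon_0<\eta/2$, (P1) forces $s>n^k/2$.

If $b=1$, then $\Psi(n^k)\ge\eta V$ for some $\eta>0$ and all large $n$. For $\varepsilon_0<\eta/2$, (P1) forces $s>n^k$. If $s\le n^{k+1}/2$, then (P2) gives $2\varepsilon Vs\ge s\Psi(s)\ge\eta Vn^k$. Otherwise, $s>n^{k+1}/2\ge n_0n^k/(2\varepsilon)$. Either way, $s=\Omega(n^k/\varepsilon)$. ∎

Writing the answer takes $N_Q$ steps. In this setting, the optimal replacement for the term $N_QN_E$ is therefore $\Theta(n^k\varepsilon^{-b}+N_Q)$.

## 7 Evaluation on Examples

This section compares the optimum with a natural shortcut, which we call *subsampling instances*. The shortcut chooses a subdomain for each logvar and runs the exact lifted algorithm on the evidence inside these subdomains. Throughout, $0<\varepsilon\le1/5$ is fixed and $n$ is large.

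In Example 1, let $\bar X_y$ be the average response for medicine $y$, and let $\bar X$ be the overall average. Treating the mean of $U_1$ and its contrasts separately gives

$$\mu^*(y)=\frac{n^2}{n^2+1}(\bar X_y-\bar X)+\frac{\bar X}{3+n^{-2}},\qquad V=\frac{2}{3n}+O(n^{-2}).$$

Estimating each average from $O(n/\varepsilon)$ random responses suffices. Conversely, a medicine with $r$ reads keeps variance $1/(1+r)$ even if $U_2$ and $U_3$ are revealed. By Lemma 3 and convexity, $1/(1+s/n)\le(1+\varepsilon)V$. Hence $k=2$.

**Proposition 1.** *For all $1\le k\le S$, there is a model with unit parameters and $N_E=n^S$ whose exponent is $k$, while subsampling instances needs $\Omega(n^S)$ reads.*

*Proof.* Observe $X(L_1,\dots,L_S)$. Its parents are a parameterless root $X_0$, which is the query, and one hidden root $U_A$ with logvars $A$ for each set $A$ of $k$ logvars.

By symmetry, $\mu^*$ is a multiple of $\bar X$. This average equals $X_0$ plus independent noise of variance $\binom Skn^{-k}+n^{-S}$. So $V=\Theta(n^{-k})$, and $O(n^k/\varepsilon)$ random reads suffice. Any $s$ reads leave variance at least $1/(1+s)$, so $\Omega(n^k)$ reads are necessary.

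With subdomains of sizes $m_L$, the noise variance is at least $1/\prod_{L\in A}m_L$ for every such $A$. Reaching variance $O(n^{-k})$ forces $m_L=\Omega(n)$ for all $L$. ∎

The last example shows why Lemma 4 needs signs. It has a parameterless root $G$ and roots $Z_1(L_2,L_3,R)$, $Z_2(L_1,L_3,R)$, and $Z_3(L_1,L_2,R)$, all of variance 1. The query is $X_0=G+\mathcal N(0,1)$. The responses are

$$X(x,y,z)=G+n\sum_{r}\big(Z_1(y,z,r)+Z_2(x,z,r)+Z_3(x,y,r)\big)+\mathcal N(0,n).$$

The PRVs $X,Z_1,Z_2,Z_3$ are observed, so $N_E=4n^3$.

**Proposition 2.** *This model needs $\Theta(n)$ reads. Linear estimates with nonnegative weights on $X$ need $\Theta(n^{5/3})$ reads, and subsampling instances needs $\Omega(n^{5/3})$.*

*Proof.* Here $\mu^*=\mathbb E[G\mid\mathbf E]$ and $V=1+1/(1+n^2)$. The error of $\hat\mu$ is $\mathbb E(\hat\mu-G)^2-1/(1+n^2)$. Thus $\mathbb E(\hat\mu-G)^2\le\varepsilon$ is sufficient, and $\mathbb E(\hat\mu-G)^2\le1/4$ is necessary. Even with all $Z_j$ revealed, $s$ reads leave $G$ with variance at least $1/(1+s/n)$. Hence $\Omega(n)$ reads are needed.

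*Signed weights.* Let $h=\lceil14/\varepsilon\rceil\le n/2$. In each of the first three domains, name $h$ instances $o_1,\dots,o_h$, and identify the other $m=n-h$ instances with $\mathbb Z_m$. Put the following weights on $X$:

$$\frac1{hm}\sum_{j=1}^h\sum_{x\in\mathbb Z_m}\Big[\delta_{(o_j,o_j,o_j)}-(\delta_{o_j}-\delta_x)\otimes(\delta_{o_j}-\delta_{x+j})\otimes(\delta_{o_j}-\delta_x)\Big].$$

Each bracket has seven points, and each of them determines $(j,x)$. So there are $7hm$ weights $\pm1/(hm)$, and they sum to 1. Every marginal on two logvars is supported on the $h$ pairs $(o_j,o_j)$. Reading $3hn$ values of $Z_1,Z_2,Z_3$ therefore lets us cancel their contribution exactly. What remains is $G$ plus noise of variance $7n/(hm)\le\varepsilon$. This takes at most $10hn$ reads.

*Nonnegative weights.* Suppose that a linear estimate uses $s$ values, has weights $p\ge0$ on $X$, and satisfies $\mathbb E(\hat\mu-G)^2\le1/4$. The contributions of $G$ and of the response noise give

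$$\sum p\ge\frac12,\qquad\|p\|_2^2\le\frac1{4n}.$$

There are $3n^2$ pairs of instances of two of $L_1,L_2,L_3$, and each pair indexes $n$ values of one $Z_j$. Call a pair *heavy* if at least $n/2$ of these values are read, and *light* otherwise. A light pair with marginal weight $\bar p$ contributes at least $n^3\bar p^2/2$ to $\mathbb E(\hat\mu-G)^2$. By Cauchy–Schwarz, the light pairs have total marginal weight at most $\sqrt{3/(2n)}\le1/4$.

Hence weight at least $1/4$ lies on triples whose three pairs are heavy. There are at most $2s/n$ heavy pairs. A set of triples whose two-dimensional projections have at most $N$ points each has at most $N^{3/2}$ elements [Loomis and Whitney, 1949]. Cauchy–Schwarz now gives

$$\frac1{16}\le\frac{(2s/n)^{3/2}}{4n},$$

so $s=\Omega(n^{5/3})$. This bound is attained by averaging $X$ over a cube of side $\lceil(n/\varepsilon)^{1/3}\rceil$ and reading all values of $Z_1,Z_2,Z_3$ that affect it.

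Finally, subsampling instances puts equal weights on the values of $X$ that it reads. They sum to at least $1/2$, so they are positive and the lower bound applies. ∎

## 8 Conclusion and Outlook

For fully observed PRVs and evidence drawn from the model, one lifted quadratic program governs the trade-off between reads and mean squared error in every parameterized GBN. For a fixed model with rational parameters and domains of size $n$, the optimal runtime at small fixed accuracy is $\Theta(n^k+N_Q)$ with an integer $k$. Some models require a constant fraction of the evidence. Others require only $\Theta(n)$ of $n^S$ values, although the exact answer depends on all of them.

The results have three limits. The guarantee is an average over the model and does not cover adversarial evidence values. Our constant $K$ is doubly exponential in $S$, whereas $K_0$ is singly exponential, and we do not know whether a singly exponential $K$ is possible. Finally, the analysis relies on Eq. (2), so evidence with arbitrary missing entries remains open.
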